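\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\umax}{u_{\text{max}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Price of Almost Envy-Freeness on a Line: One Item versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible items on a line can always be divided into contiguous blocks, one for each of $n$ agents, in a way that is envy-free up to one item (EF1). We determine how much welfare this guarantee costs when utilities are additive and normalized and all items must be allocated. The utilitarian price of EF1 turns out to be $\Theta(n)$, although the corresponding price is $\Theta(\sqrt n)$ if either contiguity or indivisibility is dropped. For $n\geq 200$, the Nash and egalitarian prices of EF1 are infinite. Allowing the removal of a second item changes all three answers. We show that envy-freeness up to two items has utilitarian price $\Theta(\sqrt n)$, Nash price exactly $2^{1-1/n}$, and egalitarian price $\Theta(n)$. The same bounds hold for envy-freeness up to any fixed larger number of items.
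\end{abstract}

\section{Introduction}

A basic question in \emph{fair division} is how much efficiency a group has to give up in order to treat its members fairly. We study this question for indivisible items that are arranged on a line, such as rooms along a corridor or consecutive time slots. Every item has to be given to one of $n$ agents, and the allocation has to be \emph{contiguous}: the items of each agent must form a single block.

The loss is usually measured by the \emph{price of fairness}, the worst-case ratio between the best welfare overall and the best welfare of a fair allocation. Suksompong \cite{Suksompong19} showed that for contiguous allocations, the price of envy-freeness with respect to utilitarian welfare is $\Theta(\sqrt n)$. That result covers only the instances in which an envy-free allocation exists. He therefore asked what happens for approximate notions of fairness, which can be satisfied in every instance.

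The existence side of this question is now well understood. An allocation is \emph{envy-free up to $c$ items} (EF$c$) if the envy of any agent toward any other can be eliminated by disregarding at most $c$ items of the envied bundle. Bil\`o et al.\ \cite{BiloCaFl22} proved that a contiguous EF2 allocation always exists, and Igarashi \cite{Igarashi23} strengthened this to EF1. These theorems come with no welfare guarantee, but the two neighboring models suggest one. If the resource is a divisible cake, contiguous envy-freeness has utilitarian price $\Theta(\sqrt n)$ and preserves half of the optimal Nash welfare. If the items are indivisible but contiguity is not required, EF1 has utilitarian price $\Theta(\sqrt n)$ and preserves all of the optimal Nash welfare. One would expect contiguous EF1 allocations to behave similarly.

Our main result is that they do not. Throughout, utilities are additive and each agent values the whole line at $1$. For every $n\geq 200$, we construct an instance in which $\lfloor n/100\rfloor$ agents each place almost all of their value on a single item. These items are distinct, and they can all be given to the agents who want them while everyone else receives utility at least $\frac{1}{2n}$. Nevertheless, \emph{in every contiguous EF1 allocation, at most one of these agents receives her item} (Theorem~\ref{thm:main}). It follows that the Nash and egalitarian prices of EF1 are infinite for such $n$. Together with a matching upper bound, it also follows that the utilitarian price is $\Theta(n)$.

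We then show that the obstruction disappears under EF2. Given any contiguous allocation $(A_1,\dots,A_n)$, there is a contiguous EF2 allocation in which agent $i$ keeps at least a $1/k_i$ fraction of her utility for $A_i$, where the $k_i$ are positive integers with sum at most $2n-1$ (Theorem~\ref{thm:two}). This is the guarantee that an envy-free division of a cake provides. In the same allocation, every agent receives her maximin share and is at least as well off as with any single item of $A_i$. We deduce that the utilitarian price of EF2 is $\Theta(\sqrt n)$, its Nash price is exactly $2^{1-1/n}$, and its egalitarian price is $\Theta(n)$. These bounds also hold for EF$c$ for every fixed $c\geq 2$, and for the additive relaxation of envy-freeness whose existence for any number of agents was established in \cite{Suksompong19}. This answers Suksompong's question for envy-freeness. Table~\ref{table:summary} compares the four settings.

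Thus the step from EF2 to EF1, which is free as far as existence is concerned, can cost a factor of order $n$ in utilitarian welfare on a single instance. The requirement that all items be allocated is essential here: if some may be left over, then EF1 is compatible with an $\Omega(1/\sqrt n)$ fraction of the optimal utilitarian welfare (Proposition~\ref{prop:partial}).

\begin{table}
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & Utilitarian & Nash & Egalitarian \\ \hline\hline
Cake, contiguous, envy-free & $\Theta(\sqrt n)$ \cite{AumannDo15} & $\leq 2$ \cite{ArunachaleswaranBaKu19} & $n/2$ \cite{AumannDo15} \\ \hline
Items, non-contiguous, EF1 & $\Theta(\sqrt n)$ \cite{BarmanBhSh20,BeiLuMa21} & $1$ \cite{CaragiannisKuMo19} & $\Theta(n)$ \cite{CelineDzKo23} \\ \hline\hline
Items, contiguous, EF1 & $\Theta(n)$ & $\infty$ & $\infty$ \\ \hline
Items, contiguous, EF$c$ & $\Theta(\sqrt n)$ & $2^{1-1/n}$ & $\Theta(n)$ \\ \hline
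\end{tabular}
\caption{Prices of fairness for normalized additive utilities. The last two rows are proved in this paper. The infinite entries hold for $n\geq 200$, and the last row holds for every fixed $c\geq 2$.}
\label{table:summary}
\end{center}
\end{table}

\subsection{Related work}

The price of fairness goes back to Bertsimas et al.\ \cite{BertsimasFaTr11} and Caragiannis et al.\ \cite{CaragiannisKaKa12}. Aumann and Dombb \cite{AumannDo15} studied it for contiguous divisions of a cake, and Arunachaleswaran et al.\ \cite{ArunachaleswaranBaKu19} related envy-freeness to Nash welfare in that model. Both papers count how many pieces of a fair division meet each piece of an optimal one, and we use the same count. For indivisible items without contiguity, Bei et al.\ \cite{BeiLuMa21} placed the utilitarian price of EF1 between $\Omega(\sqrt n)$ and $O(n)$, and Barman et al.\ \cite{BarmanBhSh20} showed that the lower bound is tight. The Nash and egalitarian prices in that setting are due to Caragiannis et al.\ \cite{CaragiannisKuMo19} and Celine et al.\ \cite{CelineDzKo23}, respectively.

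For contiguous allocations of indivisible items, the closest work besides \cite{Suksompong19} is that of Sun and Li \cite{SunLi22}, who bounded the prices of maximin share fairness and of proportionality up to one item. We are not aware of earlier bounds for EF1 or EF2 with a general number of agents. Igarashi and Peters \cite{IgarashiPe19} showed that EF1 can conflict with exact Pareto optimality on a line, which leaves open whether it is compatible with approximately optimal welfare. On the computational side, Misra et al.\ \cite{MisraSoVa21} proved that it is NP-hard to decide whether a contiguous EF1 allocation meets a given welfare target, and Kawase et al.\ \cite{KawaseRoSa26} proved that finding a contiguous EF$c$ allocation is PPAD-complete for every fixed $c\geq1$. Our result for EF2 concerns existence only.

The proof of that result rounds an envy-free division of a cake, as in \cite{Suksompong19}. It borrows from Bil\`o et al.\ \cite{BiloCaFl22} the idea of hiding the items that lie under a cut. The new ingredient is that each item stays visible to one designated agent. This is related to the setting of Marenco and Tetzlaff \cite{MarencoTe14}, in which each item is valued by only one agent and exact envy-freeness is attainable.

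\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\geq 2$ agents and a set $M=\{1,\dots,m\}$ of items, numbered from left to right. A \emph{block} is a possibly empty set of consecutive items. Agent $i$ has utility $u_i(g)\geq 0$ for item $g$ and utility $u_i(S)=\sum_{g\in S}u_i(g)$ for a set $S$. We write $\umax=\max_{i,g}u_i(g)$. A \emph{contiguous allocation} $\mathcal M=(M_1,\dots,M_n)$ is a partition of $M$ into blocks, where $M_i$ is the bundle of agent $i$. The blocks may appear on the line in any order.

\begin{definition}
An allocation is \emph{EF$c$} if for all $i,j\in N$ there is a set $S\subseteq M_j$ with $|S|\leq c$ and $u_i(M_i)\geq u_i(M_j\setminus S)$. It is \emph{$c\umax$-envy-free} if $u_i(M_i)\geq u_i(M_j)-c\umax$ for all $i,j\in N$.
\end{definition}

Every EF$c$ allocation is $c\umax$-envy-free; the latter is the type of approximation used in \cite{Suksompong19}. The \emph{maximin share} of agent $i$ is the maximum of $\min_j u_i(B_j)$ over all partitions of $M$ into $n$ blocks $B_1,\dots,B_n$ \cite{BouveretCeEl17}.

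The \emph{utilitarian}, \emph{Nash}, and \emph{egalitarian welfare} of an allocation are, respectively, the sum, the geometric mean, and the minimum of the numbers $u_i(M_i)$. An instance is \emph{normalized} if $u_i(M)=1$ for all $i$.

\begin{definition}
Fix $n$, a welfare measure, and a fairness notion. For a normalized instance, divide the highest welfare of a contiguous allocation by the highest welfare of a fair contiguous allocation. The \emph{price} of the notion is the supremum of this ratio over all normalized instances with $n$ agents for which the numerator is positive.
\end{definition}

We use two known results. The first is the existence of envy-free divisions of a cake for preferences that need not be additive.\footnote{The result is usually stated for agents who never prefer a piece of length zero. To obtain our version, add $\epsilon$ times the length to each $v_i$ and take a convergent subsequence of divisions as $\epsilon\to0$.}

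\begin{proposition}[\cite{Stromquist80,Su99}]
\label{prop:cake}
For each $i\in N$, let $v_i$ be a nonnegative function on the closed subintervals of $[0,m]$ that is continuous in the endpoints and vanishes on intervals of length zero. Then $n-1$ cuts, not necessarily distinct, divide $[0,m]$ into intervals that can be labeled $P_1,\dots,P_n$ so that $v_i(P_i)\geq v_i(P_j)$ for all $i,j\in N$.
\end{proposition}

The second is the ``secretive'' version of Igarashi's theorem.

\begin{proposition}[\cite{Igarashi23}]
\label{prop:secretive}
For any agent $i^*$, there is a partition of $M$ into $n$ blocks with the following property. Whichever block $i^*$ takes, the remaining blocks can be assigned to the remaining agents so that each of these agents satisfies the EF1 condition toward all $n$ blocks.
\end{proposition}

\section{Envy-freeness up to One Item}

By Proposition~\ref{prop:secretive}, we can pick one agent and one item and find a contiguous EF1 allocation in which this agent does at least as well as with that item. Our main theorem shows that it may be impossible to do so for two agents, even if we are free to choose them from linearly many candidates.

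\begin{theorem}
\label{thm:main}
Let $n\geq 200$, $q=\lfloor n/100\rfloor$, and $0<\delta<1/2$. There is a normalized instance with $n$ agents, $q$ of whom are called \emph{collectors}, with the following properties.
\begin{enumerate}
\item[(a)] Some contiguous allocation gives utility at least $1-\delta$ to every collector and at least $\frac1{2n}$ to every other agent.
\item[(b)] In every contiguous EF1 allocation, at most one collector has utility greater than $\delta$, and every agent who is not a collector has utility at most $\frac2n$.
\end{enumerate}
\end{theorem}

We first describe the idea. Apart from one item per collector, all utilities are nearly uniform, so an EF1 allocation must cut the line close to $n-1$ prescribed points. The item of a collector lies at one of these points. She can therefore receive it together with the bundle on its left or with the bundle on its right. If two collectors use different sides, then some bundle between their items contains either both of its boundary items or neither of them, and the utilities are chosen so that this violates EF1. If all successful collectors use the same side, then a counting argument forces one end of the line to have longer bundles than the other. This pushes the cuts in the direction that separates the collectors from their items.

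\begin{proof}
We define integer utilities and normalize them at the end; rescaling an agent's utilities does not affect EF1. Let
\[
T_1=\lfloor n/2\rfloor-q,\qquad T_2=\lceil n/2\rceil-q,\qquad H=50n,\qquad K=400n^3 .
\]
Note that $q\geq2$ and $T_1,T_2\geq 49q$.

\emph{Items}: The line contains $n$ \emph{slots}, each consisting of $K$ consecutive items called \emph{grains}. The $H$ central grains of a slot form its \emph{core}. The first $T_1$ slots are \emph{west} slots, the next $2q$ are \emph{middle} slots, and the last $T_2$ are \emph{east} slots. West slots are red, east slots are blue, and the middle slots are alternately red and blue, starting with red.

Whenever $k$ and $k+1$ are both middle slots, we place one more item between them, called \emph{marker $k$}. The $q$ markers with a red slot on their left and a blue slot on their right are \emph{prizes}.

\emph{Agents}: There are four types of agents, listed in the table below. Their numbers add up to $T_1+T_2+2q=n$. Each agent $i$ has a \emph{penalty} $d_i(k)$ for each slot $k$. She has utility $0$ for $d_i(k)$ of the grains in the core of slot $k$, and utility $1$ for all other grains.

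\begin{center}
\begin{tabular}{|l|c||c|c|c|c||c|}
\hline
 & & \multicolumn{4}{c||}{Penalty} & Utility for \\ \cline{3-6}
Type & Number & West & Red middle & Blue middle & East & a marker \\ \hline
Red & $T_1+q-1$ & $0$ & $6$ & $H$ & $H$ & $12$ \\
Blue & $T_2-1$ & $H$ & $H$ & $6$ & $0$ & $12$ \\
West broker & $2$ & $0$ & $H$ & $H$ & $3$ & $0$ \\
East broker & $q$ & $3$ & $H$ & $H$ & $0$ & $0$ \\ \hline
\end{tabular}
\end{center}

We call these the \emph{base utilities}. The collectors are $q$ of the red agents, one for each prize. A collector has utility $\lceil 2nK/\delta\rceil$, instead of $12$, for her own prize. In all other cases the actual utilities are the base utilities.

The markers together have base utility at most $24q\leq n$. Hence the base utility of the whole line is between $n(K-H)$ and $nK+n$. After normalization, a collector values her prize at $1-\delta$ or more, and all other items together at $\delta$ or less.

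To prove (a), give each collector the slot to the left of her prize, distribute the other slots arbitrarily to the other agents, one each, and attach every marker to the slot on its left. Each collector receives her prize. Every other agent has normalized utility at least $\frac{K-H}{nK+n}\geq\frac1{2n}$.

To prove (b), fix a contiguous EF1 allocation. Call a collector a \emph{winner} if she receives her prize, and call all agents other than the winners \emph{ordinary}. An ordinary collector satisfies the EF1 condition with respect to her base utilities as well. Indeed, only the bundle that contains her prize is affected, and the best item for her to remove from that bundle is the prize itself. In Steps 1--5 we use only the EF1 conditions of ordinary agents, with base utilities.

\medskip
\emph{Step 1: The bundles follow the slots.} Let $\ell\geq K$ be the largest number of grains in a bundle. A block with $x$ grains has base utility between $x-nH$ and $x+n$, and no item has base utility above $12$. So every ordinary agent receives at least
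\[
\ell-nH-n-12\geq \ell-100n^2
\]
grains. In particular, all bundles are nonempty.

Suppose that there are $t\geq0$ winners. Their prizes split the line into $t+1$ stretches, each containing a whole number of slots. Each of the $n-t$ ordinary bundles lies within one stretch. If every stretch contained fewer ordinary bundles than slots, there would be at most $n-(t+1)$ ordinary bundles. Hence some stretch contains at least as many ordinary bundles as slots, and one of these bundles has at most $K$ grains. It follows that $\ell\leq K+100n^2$.

Number the bundles from left to right. Let bundle $k$ contain $K+\lambda_k$ grains, and put $s_k=\lambda_1+\dots+\lambda_k$. Since $\lambda_k\leq100n^2$ for all $k$ and $s_n=0$, we have
\[
|s_k|\leq100n^3<\frac{K-H}{2}.
\]
Thus bundle $k$ contains the core of slot $k$ and meets no other core. We give bundle $k$ the color and the location (west, middle, or east) of slot $k$.

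Marker $k$ belongs either to bundle $k$, in which case $s_k\geq0$, or to bundle $k+1$, in which case $s_k\leq 0$. Let $h_k\in\{0,1,2\}$ be the number of markers in bundle $k$. West and east bundles have no markers. The base utility of agent $i$ for bundle $k$ is $K+\lambda_k-d_i(k)+12h_k$ if she is red or blue, and $K+\lambda_k-d_i(k)$ if she is a broker.

A winner whose prize is marker $j$ holds either the red bundle $j$ or the blue bundle $j+1$. We call her a \emph{left winner} in the first case and a \emph{right winner} in the second. Let $a$ and $b$ be the numbers of left and right winners, so that $a+b\leq q$.

\medskip
\emph{Step 2: No ordinary agent has penalty $H$ for her own bundle.} The ordinary agents hold all west and east bundles, $q-a$ red middle bundles, and $q-b$ blue middle bundles. There are $T_1+q-1-a-b$ ordinary red agents. These bundles can therefore be reassigned to the ordinary agents as follows:
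\begin{itemize}
\item the red agents take the $q-a$ red middle bundles and $T_1-1-b$ west bundles;
\item the blue agents take the $q-b$ blue middle bundles and $T_2-1-q+b$ east bundles;
\item the brokers take $b+1$ west bundles and $q+1-b$ east bundles.
\end{itemize}
Let $\pi(i)$ be the index of the actual bundle of an ordinary agent $i$, and $\pi'(i)$ the index of her bundle in the reassignment. Since $d_i(\pi'(i))\leq 6$, her EF1 condition gives
\[
\lambda_{\pi(i)}-d_i(\pi(i))+24\geq\lambda_{\pi'(i)}-6-12 .
\]
When we sum over the ordinary agents, the terms involving $\lambda$ cancel. We obtain $\sum_i d_i(\pi(i))\leq42n<H$, which proves the claim.

Consequently, an ordinary agent who holds a middle bundle has the color of that bundle. All remaining ordinary red agents are in the west, and all remaining blue agents are in the east. The numbers in the list above therefore apply to the actual allocation too. In particular, the west contains a red agent and exactly $b+1$ brokers, and the east contains a blue agent and at least one broker.

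\medskip
\emph{Step 3: Comparing the lengths of bundles.} Let $\rho$ be the largest $\lambda_k$ among west bundles, and $\beta$ the largest among east bundles. Both are integers. Every agent has the same penalty for all west slots, and removing an item from a west bundle lowers its value by at most $1$. The same is true in the east. Hence
\begin{equation}
\label{eq:outer}
\rho-1\leq\lambda_k\leq\rho\ \text{ in the west},\qquad \beta-1\leq\lambda_k\leq\beta\ \text{ in the east}.
\end{equation}

Consider a broker who holds a west bundle, and compare it with a longest east bundle. If she is a west broker, we get $\rho\geq\beta-3-1$. If she is an east broker, we get $\rho-3\geq\beta-1$. The symmetric inequalities hold for a broker with an east bundle. Since there are brokers at both ends,
\begin{equation}
\label{eq:close}
|\rho-\beta|\leq4 .
\end{equation}
If $b=0$, only one broker is in the west, so one of the two west brokers is in the east. If $b\geq2$, at least three brokers are in the west, so one of them is an east broker. Therefore
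\begin{equation}
\label{eq:tilt}
b=0\ \Longrightarrow\ \beta\geq\rho+2,\qquad\qquad b\geq2\ \Longrightarrow\ \rho\geq\beta+2 .
\end{equation}

Now let $k$ be a middle bundle. Put $\gamma_k=\rho$ if it is red and $\gamma_k=\beta$ if it is blue. Some agent of the same color holds a west or east bundle and has utility at most $K+\gamma_k$. She values bundle $k$ at $K+\lambda_k-6+12h_k$. Removing one item lowers this value by at most $1$ if $h_k=0$, and by at most $12$ otherwise. It follows that
\begin{equation}
\label{eq:upper}
\lambda_k\leq\gamma_k+7,\qquad\text{and}\qquad \lambda_k\leq\gamma_k-6\ \text{ if } h_k=2 .
\end{equation}
If the holder of bundle $k$ is ordinary, she values some west or east bundle at $K+\gamma_k$. Her EF1 condition gives $\lambda_k-6+12h_k\geq\gamma_k-1$. Hence, for a middle bundle with an ordinary holder,
\begin{equation}
\label{eq:lower}
\lambda_k\geq\gamma_k-19,\qquad\text{and}\qquad \lambda_k\geq\gamma_k+5\ \text{ if } h_k=0 .
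\end{equation}

\medskip
\emph{Step 4: The outermost winners constrain $\rho$ and $\beta$.} Order the winners from left to right. We claim that, if there is a winner, then the following hold:
\begin{enumerate}
\item[(i)] if the first winner is a left winner, then $\rho\geq0$;
\item[(ii)] if the first winner is a right winner, then $\rho\leq1$;
\item[(iii)] if the last winner is a right winner, then $\beta\geq0$;
\item[(iv)] if the last winner is a left winner, then $\beta\leq1$.
\end{enumerate}
Let marker $j$ be the prize of the first winner. The sum $s_j$ ranges over $T_1\geq49q$ west bundles and fewer than $2q$ middle bundles.

In case (i) we have $s_j\geq0$. If $\rho\leq-1$, then \eqref{eq:close} and \eqref{eq:upper} show that every middle bundle has $\lambda_k\leq10$. This gives $s_j\leq-49q+20q<0$, a contradiction.

In case (ii) we have $s_j\leq0$, and bundles $1,\dots,j$ all have ordinary holders. If $\rho\geq2$, then every west bundle has $\lambda_k\geq1$ by \eqref{eq:outer}, and every middle bundle $k\leq j$ has $\lambda_k\geq-21$ by \eqref{eq:close} and \eqref{eq:lower}. This gives $s_j\geq49q-42q>0$, again a contradiction.

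For (iii) and (iv), let marker $j$ be the prize of the last winner, and apply the same two arguments to $\lambda_{j+1}+\dots+\lambda_n=-s_j$, with the east in place of the west.

\medskip
\emph{Step 5: There is at most one winner.} Suppose that there are at least two. We distinguish four cases.
\begin{itemize}
\item All winners are left winners. Then $b=0$, so \eqref{eq:tilt} and (i) give $\beta\geq2$. This contradicts (iv).
\item All winners are right winners. Then $b\geq2$, so \eqref{eq:tilt} and (iii) give $\rho\geq2$. This contradicts (ii).
\item The first winner is a left winner, and a later one is a right winner. Going through the markers from the first of their prizes to the second, we find an index $k$ such that marker $k-1$ is in bundle $k-1$ and marker $k$ is in bundle $k+1$. Bundle $k$ then lies within slot $k$. So $\lambda_k\leq0$ and $h_k=0$, and the holder of this bundle is ordinary. By \eqref{eq:lower} we have $\gamma_k\leq-5$, and by \eqref{eq:close} we have $\rho\leq-1$. This contradicts (i).
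\item The first winner is a right winner, and a later one is a left winner. In the same way, we find an index $k$ such that markers $k-1$ and $k$ are both in bundle $k$. Then $\lambda_k\geq0$ and $h_k=2$. By \eqref{eq:upper} we have $\gamma_k\geq6$, and by \eqref{eq:close} we have $\rho\geq2$. This contradicts (ii).
\end{itemize}

Hence at most one collector has normalized utility greater than $\delta$. By Step 1, an agent who is not a collector has normalized utility at most $\frac{K+100n^2+24}{n(K-H)}\leq\frac2n$. This proves (b).
\end{proof}

Steps 1--5 never use the utilities of the winners. If we change the instance so that each collector values \emph{only} her prize, it therefore remains impossible for all collectors to win. In the modified instance, every contiguous EF1 allocation leaves some agent with utility zero, although all agents can receive at least $\frac1{2n}$ simultaneously.

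It matters in Theorem~\ref{thm:main} that every marker has to be given to someone. When items may remain unallocated, a simple improvement procedure preserves welfare. Procedures of this kind appear in \cite{ArunachaleswaranBaKu19,BarmanBhSh20,ChaudhuryKaMe21}, and we include the short argument for comparison.

\begin{proposition}
\label{prop:partial}
Let $A_1,\dots,A_n$ be disjoint blocks. There are disjoint blocks $B_1,\dots,B_n$, not necessarily covering $M$, that satisfy the EF1 condition and have the following properties.
\begin{enumerate}
\item[(a)] For some set $Y$ of at most $n$ items, $u_i(B_i)\geq u_i(M\setminus Y)/(2n+1)$ for all $i$.
\item[(b)] We have $u_i(B_i)\geq u_i(g)$ for all $i$ and all $g\in A_i$.
\item[(c)] There are positive integers $k_i$ with sum at most $4n$ such that $u_i(B_i)\geq u_i(A_i)/k_i$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Initially, let $B_i$ consist of agent $i$'s favorite item in $A_i$, or be empty if $A_i$ is empty. As long as some block of unallocated items is strictly preferred by some agent to her bundle, choose an inclusion-minimal such block and give it to an agent who prefers it. That agent releases her previous bundle. Each step increases one utility and leaves the others unchanged, so the process ends. By minimality, no agent ever envies a bundle with its last item removed.

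Let $Y$ be the set of last items of the final bundles. The line splits into at most $3n+1$ blocks: the single items of $Y$, the bundles without their last items, and at most $n+1$ unallocated blocks. Agent $i$ values each block of the last two kinds at most $u_i(B_i)$, which gives (a). Part (b) holds from the start. For (c), let $k_i$ be the number of these blocks that meet $A_i$, or $1$ if $A_i$ is empty. Each intersection with $A_i$ is worth at most $u_i(B_i)$ to agent $i$, and $\sum_i(k_i-1)\leq3n$.
\end{proof}

\section{Envy-freeness up to Two Items}

We return to allocations of all items. The next theorem shows that any contiguous allocation can be replaced by an EF2 allocation at a small average loss.

\begin{theorem}
\label{thm:two}
Given any instance and any disjoint blocks $A_1,\dots,A_n$, there is a contiguous EF2 allocation $\mathcal M$ that gives every agent at least her maximin share and has the following properties.
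\begin{enumerate}
\item[(a)] For some set $Y$ of at most $n-1$ items, $u_i(M_i)\geq u_i(M\setminus Y)/n$ for all $i$.
\item[(b)] We have $u_i(M_i)\geq u_i(g)$ for all $i$ and all $g\in A_i$.
\item[(c)] There are positive integers $k_i$ with sum at most $2n-1$ such that $u_i(M_i)\geq u_i(A_i)/k_i$ for all $i$.
\end{enumerate}
Moreover, only the first and last items of a bundle need to be removed in the EF2 condition.
\end{theorem}

\begin{proof}
Identify item $g$ with the interval $[g-1,g]$. For an interval $P\subseteq[0,m]$, let $\phi_g(P)$ be the length of $P\cap[g-1,g]$, and say that $P$ \emph{overlaps} $g$ if $\phi_g(P)>0$. Let $\theta=\frac1{2n}$, and define two continuous functions $f,\bar f:[0,1]\to[0,1]$ as follows:
\begin{itemize}
\item $f$ equals $0$ on $[0,\theta]$, equals $1$ on $[2\theta,1]$, and is linear in between;
\item $\bar f$ equals $0$ on $[0,1-\theta]$ and increases linearly to $\bar f(1)=1$.
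\end{itemize}
Let $w_{ig}(P)=f(\phi_g(P))$ if $g\in A_i$, and $w_{ig}(P)=\bar f(\phi_g(P))$ otherwise. Define
\[
v_i(P)=\sum_{g\in M}w_{ig}(P)\,u_i(g).
\]
Thus agent $i$ counts an item of $A_i$ as soon as $P$ contains a small part of it, and counts any other item only if $P$ contains almost all of it. By Proposition~\ref{prop:cake}, there is a division of $[0,m]$ into pieces $P_1,\dots,P_n$ with $v_i(P_i)\geq v_i(P_j)$ for all $i,j$.

Say that agent $i$ \emph{claims} item $g$ if $w_{ig}(P_i)>0$. No item is claimed twice. Indeed, suppose that $i$ and $j$ both claim $g$. Since $A_i$ and $A_j$ are disjoint, we may assume that $g\notin A_i$. Then $\phi_g(P_i)>1-\theta$ and $\phi_g(P_j)>\theta$, which is impossible.

Give each claimed item to the agent who claims it, and each other item to any agent whose piece overlaps it. In both cases, the piece of the recipient overlaps the item. The resulting allocation $\mathcal M$ is contiguous, because a piece that overlaps two items contains every item between them. Since every agent receives all items that she claims,
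\begin{equation}
\label{eq:virtual}
u_i(M_i)\geq v_i(P_i)\geq v_i(P_j)\qquad\text{for all } i,j\in N .
\end{equation}

Let $Y$ be the set of items with a cut in their interior, so that $|Y|\leq n-1$. Every item of $M_j\setminus Y$ is contained in $P_j$ and has weight $1$ there for every agent. By \eqref{eq:virtual}, $u_i(M_i)\geq u_i(M_j\setminus Y)$. Only the first and last items of $M_j$ can belong to $Y$, so the allocation is EF2 in the stated sense. Summing over $j$ gives (a).

Next, consider any partition of $M$ into $n$ nonempty blocks. One of these blocks has no cut in its interior and is therefore contained in a single piece. By \eqref{eq:virtual}, agent $i$ values this block at most $u_i(M_i)$. Hence she receives at least her maximin share.

Finally, let $g\in A_i$. Some piece $P_j$ has $\phi_g(P_j)\geq\frac1n=2\theta$, and so $w_{ig}(P_j)=1$. Together with \eqref{eq:virtual}, this gives (b). Let $k_i$ be the number of pieces that overlap an item of $A_i$, or $1$ if $A_i$ is empty. Each item of $A_i$ has weight $1$ for agent $i$ in one of these pieces, so summing \eqref{eq:virtual} over them gives $k_iu_i(M_i)\geq u_i(A_i)$. At least $k_i-1$ cuts lie in the interior of the interval covered by $A_i$. These interiors are disjoint, so $\sum_i(k_i-1)\leq n-1$, which proves (c).
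\end{proof}

In the instance of Theorem~\ref{thm:main}, part (b) yields a contiguous EF2 allocation in which \emph{every} collector receives her prize.

Theorem~\ref{thm:two} extends to monotone subadditive utilities with $u_i(\emptyset)=0$. It suffices to define
\[
v_i(P)=\int_0^1u_i\big(\{g:w_{ig}(P)>x\}\big)\,dx .
\]
This function is continuous, and it lies between the utility for the items of weight $1$ and the utility for the items of positive weight. The proof uses nothing else about $v_i$.

\section{Price of Fairness}

We now derive the last two rows of Table~\ref{table:summary}. All instances in this section are normalized. We begin with EF1.

\begin{theorem}
\label{thm:utilone}
The utilitarian price of EF1 for contiguous allocations is $\Theta(n)$. More precisely, it is at most $3n$, and it is at least $\frac13\lfloor n/100\rfloor$ for $n\geq200$.
\end{theorem}

\begin{proof}
\emph{Upper bound}: Let $i^*$ be an agent who values some item at $\umax$. Apply Proposition~\ref{prop:secretive} and let $i^*$ take her favorite block. This gives a contiguous EF1 allocation $\mathcal M$ with utilitarian welfare $W\geq\umax$.

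Let $(A_1,\dots,A_n)$ be any contiguous allocation, and let $k_i\leq n$ be the number of bundles of $\mathcal M$ that meet $A_i$. Then $\sum_ik_i\leq2n-1$. Agent $i$ values each bundle of $\mathcal M$ at most $u_i(M_i)+\umax$, so
\[
\sum_iu_i(A_i)\leq\sum_ik_i\big(u_i(M_i)+\umax\big)\leq nW+(2n-1)\umax\leq3nW .
\]

\emph{Lower bound}: In the instance of Theorem~\ref{thm:main}, the optimal welfare is at least $q(1-\delta)$, whereas every contiguous EF1 allocation has welfare at most $1+q\delta+2$. Now let $\delta\to0$.
\end{proof}

\begin{theorem}
\label{thm:infinite}
For every $n\geq200$, the Nash and egalitarian prices of EF1 for contiguous allocations are infinite.
\end{theorem}

\begin{proof}
In the instance of Theorem~\ref{thm:main}, the optimal Nash and egalitarian welfare are both at least $\frac1{2n}$. Since $q\geq2$, every contiguous EF1 allocation gives some agent utility at most $\delta$. Its egalitarian welfare is then at most $\delta$, and its Nash welfare is at most $\delta^{1/n}$. Both bounds tend to zero with $\delta$.
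\end{proof}

For the next three theorems, fix an integer $c\geq2$. We prove the upper bounds with EF2 allocations that also give every agent her maximin share, and the lower bounds for $c\umax$-envy-freeness. The results therefore apply to every notion between these two. The utilitarian and egalitarian lower bounds adapt examples from \cite{AumannDo15,CaragiannisKaKa12,Suksompong19}. In all three lower bounds, $n$ and $c$ are fixed and an integer parameter $t$ tends to infinity.

\begin{theorem}
\label{thm:utiltwo}
For every fixed $c\geq2$, the utilitarian prices of EF$c$ and of $c\umax$-envy-freeness for contiguous allocations lie between $\lfloor\sqrt n\rfloor/2$ and $2\sqrt n$.
\end{theorem}

\begin{proof}
\emph{Upper bound}: We apply Theorem~\ref{thm:two} twice. First, let $(A_1,\dots,A_n)$ be an optimal contiguous allocation, with welfare $\OPT$, and let $W_1$ be the welfare of the resulting EF2 allocation. Using part (c), the bound $u_i(A_i)\leq1$, and the Cauchy--Schwarz inequality, we get
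\[
W_1\geq\sum_i\frac{u_i(A_i)^2}{k_i}\geq\frac{\OPT^2}{\sum_ik_i}\geq\frac{\OPT^2}{2n}.
\]

Second, take a matching between agents and items of maximum total utility $U$. Let $A_i$ consist of the item matched to $i$, if there is one, and let $W_2$ be the welfare of the resulting EF2 allocation. By part (b), $W_2\geq U$. For the set $Y$ in part (a), the complete bipartite graph between $N$ and $Y$ decomposes into $n$ matchings, so $\sum_iu_i(Y)\leq nU$. Hence
\[
W_2\geq\sum_i\frac{1-u_i(Y)}{n}\geq1-U .
\]
It follows that $W_2\geq\frac12$, and therefore $\max\{W_1,W_2\}\geq\sqrt{W_1W_2}\geq\frac{\OPT}{2\sqrt n}$.

\emph{Lower bound}: Let $r=\lfloor\sqrt n\rfloor$ and $m=rt$. For $i\leq r$, agent $i$ has utility $1/t$ for each of the items $(i-1)t+1,\dots,it$. The other agents have utility $1/m$ for every item. The optimal welfare is at least $r$.

In a $c\umax$-envy-free allocation, each of the last $n-r$ agents receives at least $m/n-cr$ items. The first $r$ agents thus receive at most $rm/n+crn$ items in total, and their total utility is at most $r^2/n+crn/t\leq1+o(1)$. The total utility of the other agents is at most $1$. The price is therefore at least $r/2$.
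\end{proof}

The same upper bound argument applies to Proposition~\ref{prop:partial}, where it gives $W_1\geq\OPT^2/(4n)$ and $W_2\geq n/(3n+1)\geq1/4$. So if items may be left unallocated, EF1 can be achieved with welfare at least $\OPT/(4\sqrt n)$.

\begin{theorem}
\label{thm:nashtwo}
For every fixed $c\geq2$, the Nash prices of EF$c$ and of $c\umax$-envy-freeness for contiguous allocations are exactly $2^{1-1/n}$.
\end{theorem}

\begin{proof}
\emph{Upper bound}: Apply Theorem~\ref{thm:two} to a contiguous allocation of maximum Nash welfare. Since $k\leq2^{k-1}$ for every positive integer $k$, we have $\prod_ik_i\leq2^{n-1}$. The bound follows from part (c).

\emph{Lower bound}: Let $m=nt^3$. For $i<n$, let
\[
I_i=\{it^3-t^2+1,\dots,it^3+t^2\},
\]
and let agent $i$ have utility $\frac1{2t^2}$ for each item of $I_i$. Agent $n$ has utility $1/m$ for every item. We can give the first $t^3-t^2$ items to agent $n$ and a block containing $I_i$ to each agent $i<n$. The product of the utilities is then $\frac1n-o(1)$.

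Consider a contiguous $c\umax$-envy-free allocation, where $\umax=\frac1{2t^2}$. Agent $n$ holds at most $t^2+c/2$ items of each $I_i$, since otherwise agent $i$ would envy her by more than $c\umax$. For large $t$, her block therefore contains no $I_i$ entirely and has at most $t^3+c$ items. She tolerates a difference of $cnt/2$ items, so every bundle has at most $t^3+O(t)$ items. As the sizes add up to $nt^3$, the $k$th cut lies at position $kt^3+O(t)$ for every $k$. Each agent $i<n$ consequently has utility at most $\frac12+o(1)$. The product of the utilities is at most $\frac{1}{2^{n-1}n}+o(1)$, and taking $n$th roots completes the proof.
\end{proof}

\begin{theorem}
\label{thm:egaltwo}
For every fixed $c\geq2$, the egalitarian prices of EF$c$ and of $c\umax$-envy-freeness for contiguous allocations lie between $n/2$ and $n$.
\end{theorem}

\begin{proof}
\emph{Upper bound}: Apply Theorem~\ref{thm:two} to a contiguous allocation of maximum egalitarian welfare, and note that $k_i\leq n$ for all $i$.

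\emph{Lower bound}: Keep the items, the blocks $I_i$, and agent $n$ from the previous proof. For $i<n$, let $J_i=\{(i-1)t^2+1,\dots,it^2\}$. Agent $i$ spreads utility $\frac12+\frac1t$ evenly over $I_i$ and utility $\frac12-\frac1t$ evenly over $J_i$. For large $t$, all of these blocks are disjoint and $\umax\leq1/t^2$. Giving $J_i$ to each agent $i<n$ and the remaining items to agent $n$ yields egalitarian welfare $\frac12-\frac1t$.

If agent $n$ holds all of some $I_i$, then agent $i$ envies her by at least $2/t>c\umax$. In a contiguous $c\umax$-envy-free allocation, agent $n$ therefore has at most $t^3+2t^2$ items, and her utility is at most $\frac1n+o(1)$.
\end{proof}

\section{Conclusion and Future Work}

Contiguous EF1 and EF2 allocations both always exist, but they differ sharply in the welfare that they can guarantee. For normalized additive utilities and sufficiently many agents, EF1 can force the loss of all but an $O(1/n)$ fraction of the utilitarian welfare, and it guarantees no positive fraction of the Nash or egalitarian welfare. Under EF2, all three prices are of the same order as those of envy-freeness for a cake, and no fixed number of further removals improves their order.

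Several questions remain open.

\begin{itemize}
\item What is the smallest number of agents for which the Nash price of EF1 is infinite? We have not tried to optimize the constant $200$.
\item How does the price of EF1 depend on the number of items or blocks that may be left unallocated? What is it when the items lie on a cycle?
\item What are the prices of $\umax$-envy-freeness? This notion is weaker than EF1, and Theorem~\ref{thm:main} does not apply to it.
\item Is the utilitarian price of EF2 equal to $(\frac12+o(1))\sqrt n$, as it is for envy-free divisions of a cake?
\end{itemize}

\end{document}
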